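\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{R_{\mathrm{cr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{The Reliability of Writing on a Dirty Paper under Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper examines how fast the error probability can decay when one writes on a dirty paper against a jammer. The channel has white Gaussian noise and an additive state of arbitrary law, known non-causally to the encoder and the jammer. The jammer also knows the message and may listen to the codeword through white Gaussian noise of any level. The encoder and the decoder share unlimited secret randomness. Whenever the capacity is positive, the minimax error probability is determined up to a factor polynomial in the block length, at all rates between the capacity and an explicit rate strictly below the critical rate. With a sufficiently large constant list size, it is so determined at any given positive rate below capacity. In these cases, dirty paper coding and a truncated linear Gaussian jammer that ignores the state form a saddle point up to a polynomial factor, and revealing the state to the decoder gains at most such a factor.
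\end{abstract}

\section{Introduction}
We study the error probability of `writing on a dirty paper' when the channel is attacked by a jammer. Costa~\cite{costa} showed that Gaussian interference known to the encoder does not lower the capacity of an AWGN channel. Budkuley, Dey and Prabhakaran~\cite{bdp14} added a jammer who also knows the interference, and let the two parties compete over a mutual information. They proved that Dirty Paper Coding (DPC) and i.i.d.\ Gaussian jamming form an equilibrium of this \emph{Costa game}. Its value equals that of the \emph{Side Information (SI) game}, in which the decoder is told the interference. They later showed that this value is the operational capacity under shared randomness~\cite{bdp17}. These results do not determine the best error probability at a given rate.

Error exponents are known when either the state or the jammer is absent. With no state and a jammer that cannot listen, Thomas and Hughes~\cite{thomas} gave upper and lower exponents that agree near capacity. With no jammer, Liu, Moulin and Koetter~\cite{liu} showed that DPC with a rate-dependent scaling attains the AWGN random coding exponent; see also~\cite{swannack,tamir}. Moulin and Wang~\cite{moulin} derived achievable exponents for finite-alphabet channels having both a state and an adversary. Gaussian jammers that listen to the codeword were studied, at the level of capacity, in~\cite{medard,sarwate,zhang}. Exact exponents on an interval below the critical rate have been obtained for the unjammed binary symmetric and AWGN channels~\cite{barg,burnashev,benhaim}.

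In this paper, the user and the jammer compete over the error probability $P_e$ itself. We allow a state of any law, and a jammer that may listen.

\begin{definition}[Reliability]\label{def:rel}
Fix a rate. User strategies $u_n$ and jamming strategies $j_n$, indexed by the block length, form an \textbf{equilibrium with value $E$} if there is a constant $c$ such that, for all large $n$ and all strategies $u,j$,
\[
P_e(u_n,j)\le n^{c}e^{-nE},\qquad P_e(u,j_n)\ge n^{-c}e^{-nE}.
\]
The number $E$ is then the \textbf{reliability} of the channel at that rate.
\end{definition}

We find a common equilibrium of the Costa and SI games, and its value, at all rates below capacity that exceed an explicit threshold. The threshold is strictly below the critical rate. To our knowledge, the reliability of the channel of~\cite{bdp14,bdp17} was not previously known at any positive rate below capacity. The results for a listening jammer, and those below the critical rate, appear to be new even without a state. Under unique decoding, we prove only an achievability bound below the threshold.

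Several ingredients come from earlier work. The rate-dependent scaling is from~\cite{liu}, the use of shared randomness against arbitrary interference is as in~\cite{erez}, and Poisson codebooks appear in~\cite{anantharam}. Our sphere packing argument adapts Shannon's~\cite{shannon}. Below the critical rate we follow the plan of~\cite{barg,burnashev,benhaim}, which is to count close pairs of codewords and then control triple overlaps. We carry it out as an elementary lemma about points on a sphere that does not involve the channel. It uses Sidelnikov's inequality~\cite{sidelnikov} and an Elias-type restriction to a smaller sphere. The cited works use stronger polynomials, and we do not try to match the length of their intervals.

Section~\ref{sec:model} sets up the channel and the games. The main result is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:analysis}. Section~\ref{sec:concl} closes with open questions.

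\section{System Model and Problem Description}\label{sec:model}
\subsection{The Dirty Paper Setup with a Listening Jammer}
Logarithms are natural. A message $m$, uniform on $M=\lceil e^{nR}\rceil$ values, is sent over $n$ uses of the channel
\[
\vec Y=\vec X+\vec S+\vec J+\vec Z,\qquad \|\vec X\|^2\le nP_U,\quad \|\vec J\|^2\le nP_J .
\]
Here $\vec Z\sim\mathcal N(0,\sigma^2I)$ and $P_U,P_J,\sigma^2>0$. The state $\vec S$ has an arbitrary law on $\mathbb R^n$. The encoder knows $m$ and $\vec S$. As in~\cite{bdp17}, it shares unlimited randomness with the decoder, and the jammer does not see this randomness. The jammer chooses $\vec J$, possibly at random, from $m$, $\vec S$ and
\[
\vec O=\sqrt\gamma\,\vec X+\vec Z',\qquad \vec Z'\sim\mathcal N(0,I).
\]
We allow $0\le\gamma\le\infty$, where $\gamma=\infty$ means $\vec O=\vec X$. The message, the state, the two noises and the players' random seeds are independent. The decoder outputs a list of at most $L$ messages, with $L$ fixed, and $P_e$ is the probability that $m$ is not listed. Ordinary decoding is the case $L=1$.

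The model of~\cite{bdp14,bdp17} has $\gamma=0$ and a white Gaussian state. Its capacity is
\begin{equation}\label{eq:old}
\tfrac12\log\bigl(1+P_U/(P_J+\sigma^2)\bigr).
\end{equation}

\subsection{The Costa Game and the SI Game}
In the Costa game, the user picks a randomized code to minimize $P_e$, and the jammer picks its rule to maximize $P_e$. The SI game differs only in that the decoder also observes $\vec S$. Two families of strategies will be used.

\emph{DPC strategy with parameter $\beta\ge0$.} Put $\alpha=1/(1+\beta)$. The shared randomness consists of independent homogeneous Poisson point processes $\Pi_1,\dots,\Pi_M$ on $\mathbb R^n$. Each has, on average, $n^2$ points in a ball of radius $\sqrt{nP_U}$. The encoder picks $\vec U$ uniformly among the points of $\Pi_m$ within distance $\sqrt{nP_U}$ of $\alpha\vec S$, and sends $\vec X=\vec U-\alpha\vec S$. If there is no such point, it sends $\vec 0$. The decoder lists the $L$ messages whose processes come nearest to $\alpha\vec Y$.

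\emph{Linear Gaussian jamming strategy.} For constants $c_1,c_2$, the jammer forms $-c_1\vec O+c_2\vec N$ with a fresh $\vec N\sim\mathcal N(0,I)$. It sends this vector, scaled back to norm $\sqrt{nP_J}$ if it is longer than that. This rule ignores the state, the message and the code.

We write $a_n\lesssim b_n$ if $a_n\le n^{O(1)}b_n$ for large $n$, and $a_n\approx b_n$ if this holds in both directions. The implied constants never depend on the state or on the opponent's strategy.

\section{The Main Result}\label{sec:main}
The jammer's observation enters through a single function $\Gamma$. For $\gamma<\infty$, put $A=\sqrt{\gamma P_U}$ and $\kappa_0=A/\sqrt{1+A^2}$, and define
\begin{gather*}
H(a,b)=\tfrac12\bigl[(a-A)^2+b^2-1\bigr]-\log b,\qquad
\Phi(t)=\min_{\eta>0}H\bigl(\eta t,\eta\sqrt{1-t^2}\bigr),\\
\Gamma(\lambda)=\max_{\kappa_0\le t<1}\{\lambda t-\Phi(t)\},\qquad\lambda\ge0 .
\end{gather*}
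Here $H(a,b)$ is the divergence of $\mathcal N(a,b^2)$ from $\mathcal N(A,1)$, and $\Phi$ is the cone exponent of~\cite{shannon}. For $\gamma=0$ we have $\Phi(t)=-\frac12\log(1-t^2)$. For $\gamma=\infty$, put $\kappa_0=1$ and $\Gamma(\lambda)=\lambda$. Let
\begin{equation}\label{eq:C}
C=\sup_{\beta\ge0}\ \frac12\log\frac{(1+\beta)^2P_U}{\beta^2P_U+P_J+2\beta\kappa_0\sqrt{P_UP_J}+\sigma^2}.
\end{equation}
Comparing numerator and denominator shows that $C>0$ exactly when $P_U>\kappa_0^2P_J$. For $\gamma=0$ this always holds, and $C$ equals~\eqref{eq:old}.

For a \emph{triple} $(\rho,\beta,\zeta)$ with $\rho>0$, $\beta\ge0$ and $\zeta>0$, put
\begin{gather*}
T=\frac{\rho\sigma^2(1+\zeta)}{\zeta},\qquad R^*=\frac12\log\frac{(1+\beta)^2P_U}{T},\qquad
\lambda=\frac{\zeta\beta\sqrt{P_UP_J}}{\sigma^2},\\
\psi=\frac{\zeta(\beta^2P_U+P_J)}{2\sigma^2}+\frac12\log(1+\zeta)+\Gamma(\lambda),\qquad
G=\rho R^*+\frac\rho2-\psi .
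\end{gather*}
Our exponent is
\begin{equation}\label{eq:E}
E(R)=\sup_{0<\rho\le L,\ \beta\ge0,\ \zeta>0}\{G-\rho R\}.
\end{equation}
Call a triple \emph{optimal} if $(\beta,\zeta)$ maximizes $G$ for its value of $\rho$. The \emph{critical rate} $\Rc$ is the largest $R^*$ of an optimal triple with $\rho=L$. Finally, let
\[
\Delta(r)=\frac12\log(1+r)-\frac{r^2}{1-r^2}\log\frac1r .
\]
For $0<r\le1/10$ we have
\begin{equation}\label{eq:Delta}
\frac{\Delta(r)}r\ge\frac12-\frac r4-\frac{r\log(1/r)}{1-r^2}>0.24 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $0\le\gamma\le\infty$ and $P_U>\kappa_0^2P_J$, and let the state have any law. Then $0<\Rc<C$. Suppose that either
\begin{itemize}
\item[(a)] $\Rc\le R<C$, or
\item[(b)] $L=1$ and $\Rc-\Delta(r_0)<R<\Rc$, where $r_0=\min\{1-e^{-2\Rc},1/10\}$.
\end{itemize}
Then a DPC strategy and a linear Gaussian jamming strategy form an equilibrium of both the Costa game and the SI game, with value $E(R)>0$. If $\gamma=0$, the jamming signal before truncation is i.i.d.\ $\mathcal N(0,P_J)$.
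\end{theorem}

\begin{corollary}\label{cor:main}
Let $P_U>\kappa_0^2P_J$. The capacity of both games is $C$, and in cases (a) and (b) both have minimax error probability
\[
\exp\{-nE(R)+O(\log n)\}.
\]
Any given $R\in(0,C)$ is covered once $L\ge P_U/(\sigma^2R^2)$. For $L=1$, the fraction of $(0,C)$ that is not covered is $O(C\log(1/C))$ as $C\to0$.
\end{corollary}

As an illustration, take $\gamma=0$, $L=1$ and $P_U=P_J=\sigma^2$. Numerically, $C$ is about $0.203$ and $\Rc$ is about $0.069$, so the theorem covers the rates from $0.045$ to $C$.

Our upper bound on $P_e$ holds for each message and each state vector. The theorem therefore also holds under the maximal error criterion of~\cite{bdp17}.

\section{The Saddle Point Analysis}\label{sec:analysis}
We first study optimal triples, which supply the parameters of both players. We then bound $P_e$ from below in the SI game and from above in the Costa game. Throughout, $P_U>\kappa_0^2P_J$.

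\subsection{The Equilibrium Parameters}
Let $\gamma<\infty$. The minimum defining $\Phi(t)$ is attained at $\eta(t)=\frac12(At+\sqrt{A^2t^2+4})$, so $\Phi'(t)=t/(1-t^2)-A\eta(t)$. Hence $\Phi(\kappa_0)=\Phi'(\kappa_0)=0$. Since $\eta'\le A$, on $[\kappa_0,1)$ we have $\Phi''\ge(1-t^2)^{-1}-A^2\ge1$. Also $\Phi(t)\to\infty$ as $t\to1$. Thus $\Gamma$ is continuously differentiable, $\Gamma'(\lambda)$ is the maximizing $t$, and
\begin{equation}\label{eq:Gamma}
\Gamma(0)=0,\qquad\Gamma'(0)=\kappa_0,\qquad\Gamma(\lambda)\ge\kappa_0\lambda .
\end{equation}
These three relations also hold for $\gamma=\infty$.

\begin{lemma}\label{lem:test}
For every optimal triple there is $\kappa\in(0,1]$ with the following properties. Put $\phi=\lambda\kappa-\Gamma(\lambda)$ and $u=\beta^2P_U+P_J+2\beta\kappa\sqrt{P_UP_J}$.
\begin{enumerate}
\item Either (I) $\gamma<\infty$, $\kappa<1$ and $\phi=\Phi(\kappa)$, or (II) $\kappa\le\kappa_0$ and $\phi=0$.
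\item The number $F=G-\rho R^*$ satisfies
\begin{equation}\label{eq:F}
F=\phi+\frac{\zeta^2u}{2\sigma^2}+\frac{\zeta-\log(1+\zeta)}2>0 .
\end{equation}
\item Let $X\sim\mathcal N(0,P_U)$ and $N_1,N_2\sim\mathcal N(0,1)$ be independent, and set
\begin{equation}\label{eq:test}
J=-\kappa\sqrt{P_J/P_U}\,X+\sqrt{(1-\kappa^2)P_J}\,N_1,\qquad
Z=\zeta(J-\beta X)+\sigma\sqrt{1+\zeta}\,N_2 .
\end{equation}
Then $R^*>0$, and $X$ and $V=X+J+Z$ have correlation coefficient $\sqrt{1-e^{-2R^*}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\beta>0$, take $\kappa=\Gamma'(\lambda)$. The conditions $\partial_\zeta G=0$ and $\partial_\beta G=0$ read
\begin{equation}\label{eq:stat}
T=(1+\zeta)^2u+(1+\zeta)\sigma^2,\qquad
T=(1+\beta)(1+\zeta)\bigl(\beta P_U+\kappa\sqrt{P_UP_J}\bigr).
\end{equation}
We are in case (I) if $\gamma<\infty$, and in case (II) otherwise.

If $\beta=0$, the first equation still holds and does not involve $\kappa$. The condition $\partial_\beta G\le0$ gives $T\le(1+\zeta)\kappa_0\sqrt{P_UP_J}$. So some $\kappa\in(0,\kappa_0]$ satisfies the second equation, and we are in case (II).

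The first equation in~\eqref{eq:stat} gives $\rho=\zeta(1+\zeta)u/\sigma^2+\zeta$. Moreover $\psi=\zeta u/(2\sigma^2)+\frac12\log(1+\zeta)-\phi$. Substituting in $F=\rho/2-\psi$ gives~\eqref{eq:F}.

Finally, let $W=V-(1+\beta)X=(1+\zeta)(J-\beta X)+\sigma\sqrt{1+\zeta}N_2$. Equations~\eqref{eq:stat} say that $\E W^2=T$ and $(1+\beta)\E[WX]=-T$. Hence $\E[WV]=0$. Thus $(1+\beta)X=V-W$ is a sum of two orthogonal terms, both of positive variance. The correlation of $X$ and $V$ is therefore positive, with square $1-T/((1+\beta)^2P_U)$.
\end{proof}

\begin{lemma}\label{lem:exist}
For $0<R<C$, the supremum in~\eqref{eq:E} is positive and attained. The critical rate is well defined, $0<\Rc<C$, and $\Rc\le\sqrt{P_U/(L\sigma^2)}$. Every $R\in[\Rc,C)$ equals $R^*$ for an optimal triple with $\rho\le L$.
\end{lemma}
\begin{proof}
Put $x=\zeta(1+\beta)^2P_U/((1+\zeta)\sigma^2)$, so that $G=\frac\rho2\log(ex/\rho)-\psi$. We use the inequality $\frac\rho2\log(ez/\rho)\le z/2$, which is tight at $\rho=z$. Taking first $z=x\beta^2/(1+\beta)^2\le2\psi$ and then $z=xe^{-2R}$ gives
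\begin{equation}\label{eq:two}
G\le\rho\log(1+1/\beta),\qquad G-\rho R\le\tfrac12xe^{-2R}-\psi .
\end{equation}
Consider the set $\{G\ge\epsilon,\ \rho\le L\}$, where $\epsilon>0$. On it, the first bound keeps $\beta$, and hence $x$, bounded. The second, with $R=0$, keeps $\zeta$ away from $0$ and $\infty$. Then $\frac\rho2\log(ex/\rho)\ge\epsilon$ keeps $\rho$ away from $0$. So the set is compact, and the suprema considered here are attained whenever they are positive.

By~\eqref{eq:Gamma} and $\log(1+\zeta)\ge\zeta/(1+\zeta)$,
\[
\psi\ge\frac{\zeta}{2\sigma^2(1+\zeta)}\bigl(\beta^2P_U+P_J+2\beta\kappa_0\sqrt{P_UP_J}+\sigma^2\bigr),
\]
and the ratio of the two sides tends to $1$ as $\zeta\to0$. The second bound in~\eqref{eq:two} is tight at $\rho=xe^{-2R}$, which is at most $L$ for small $\zeta$. Hence $E(R)>0$ if and only if $R<C$.

Next take $\rho=L$ and $\zeta=L\sigma^2/(\beta^2P_U)$. As $\beta\to\infty$, we get $\beta G\to L(1-\kappa_0\sqrt{P_J/P_U})>0$. So the optimal triples with $\rho=L$ form a nonempty compact set, and $\Rc$ exists.

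For a triple attaining $\Rc$, Lemma~\ref{lem:test} gives $\Rc>0$ and $G>L\Rc$. Therefore $\Rc<C$. By~\eqref{eq:two}, we also have $1+\beta<1/(1-e^{-\Rc})$. Since $e^{2\Rc}\le(1+\beta)^2P_U/(L\sigma^2)$, it follows that $\Rc\le e^{\Rc}-1\le\sqrt{P_U/(L\sigma^2)}$.

Lastly, let $\Rc<R<C$ and take a maximizer in~\eqref{eq:E}. It is an optimal triple, and $\partial_\rho(G-\rho R)=R^*-R$. If $\rho=L$, then $R\le R^*\le\Rc$, which is false. So $\rho<L$ and $R^*=R$.
\end{proof}

\subsection{The Side Information (SI) Game}
The first lemma reduces the game to a question about points on a sphere.

\begin{lemma}\label{lem:si}
Fix an optimal triple and $B>0$, and put $r=1-e^{-2R^*}$. There is a linear Gaussian jamming strategy against which every user strategy of rate $R>0$ in the SI game has
\begin{equation}\label{eq:si}
P_e\gtrsim e^{-n(F+R-R^*)}\ \inf\ \E\bigl(\nu(\vec y)-L\bigr)^+ .
\end{equation}
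The infimum is over $M$-tuples of unit vectors in $\mathbb R^{n+1}$, the vector $\vec y$ is uniform on the unit sphere, and $\nu(\vec y)$ counts the members of the tuple whose inner product with $\vec y$ is within $B(\log n)/n$ of $\sqrt r$. If $\gamma=0$, the strategy is i.i.d.\ $\mathcal N(0,P_J)$ before truncation.
\end{lemma}
\begin{proof}
In case (I) of Lemma~\ref{lem:test}, the jammer forms $-\sqrt{P_J}\,\vec O/\eta(\kappa)$. In case (II), it forms
\[
\sqrt{P_J}\Bigl(-\frac{\kappa}{\kappa_0}\bar{\vec O}+\sqrt{1-\kappa^2/\kappa_0^2}\;\vec N\Bigr),
\]
where $\bar{\vec O}=\vec O/\sqrt{1+A^2}$, or $\bar{\vec O}=\vec O/\sqrt{P_U}$ if $\gamma=\infty$. If $\gamma=0$, only case (I) occurs and $\eta=1$, which gives the last assertion.

Condition on the state and on all the user's random seeds. We are left with fixed codewords and a decoder acting on $\vec Y-\vec S$. Append one coordinate to each codeword so that its squared norm is exactly $nP_U$. Run the noises and the untruncated jammer, which are memoryless, on all $n+1$ coordinates. Given a codeword $\vec x$, let $\mathbb P$ be the resulting law of $(\vec J,\vec Z)$, and put $\vec V=\vec x+\vec J+\vec Z$.

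If $\|\vec J\|^2\le nP_J$, no truncation occurs in the real channel, and the first $n$ coordinates of $\vec V$ are the decoder's input. Let $f(\vec v|\vec x)$ be the density of the measure $\mathbb P(\vec V\in\cdot\,,\ \|\vec J\|^2\le nP_J)$.

Let $\Sigma$ be the covariance matrix of $(X,J,V)$ in Lemma~\ref{lem:test}, and put $P_V=\E V^2$. The shell $\mathcal B=\{\vec v:|\|\vec v\|^2-nP_V|\le1\}$ has volume $|\mathcal B|\approx(2\pi eP_V)^{n/2}$.

\begin{claim}\label{cl:dens}
If $\vec v\in\mathcal B$ and $|\cos(\vec x,\vec v)-\sqrt r|\le B(\log n)/n$, then $f(\vec v|\vec x)\gtrsim e^{-n(F-R^*)}/|\mathcal B|$.
\end{claim}
\emph{Proof:} Let $\mathbb Q$ be the law of $(\vec J,\vec Z)$ obtained by applying~\eqref{eq:test} to each coordinate of $\vec x$. Consider one coordinate with input power $P_U$. The divergence of $\mathbb Q$ from $\mathbb P$ due to $J$ is $\Phi(\kappa)$ in case (I). In case (II) the two laws of $J$ coincide. The divergence due to $Z$ given $J$ is the sum of the last two terms in~\eqref{eq:F}. So the total is $F$.

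The log-likelihood ratio $\log(d\mathbb Q/d\mathbb P)$ is an affine function of the Gram matrix of $(\vec x,\vec J,\vec V)$, whose linear part does not depend on $n$. By the preceding computation, it equals $(n+1)F$ at the matrix $(n+1)\Sigma$. It therefore equals $nF+O(\log n)$ whenever
\begin{equation}\label{eq:gram}
\mathrm{Gram}(\vec x,\vec J,\vec V)=n\Sigma+O(\log n).
\end{equation}
By hypothesis, the entries that involve only $\vec x$ and $\vec v$ satisfy~\eqref{eq:gram}. Under $\mathbb Q$, the vector $\vec V$ is $\sqrt{rP_V/P_U}\,\vec x$ plus white Gaussian noise of variance $(1-r)P_V$. Its density at $\vec v$ is thus $\approx(2\pi e(1-r)P_V)^{-n/2}\approx e^{nR^*}/|\mathcal B|$.

It remains to show that, under $\mathbb Q$ and given $\vec V=\vec v$, both~\eqref{eq:gram} and $\|\vec J\|^2\le nP_J$ hold with probability $\gtrsim1$. If $\kappa=1$, then $\vec J=-\sqrt{P_J/P_U}\,\vec x$ and both always hold. Otherwise, linear regression gives $\vec J=a_1\vec x+a_2\vec v+\vec D$, where $\vec D\sim\mathcal N(0,\tau I)$, $\tau>0$, and
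\[
\|a_1\vec x+a_2\vec v\|^2=n(P_J-\tau)+O(\log n).
\]
With probability of order $1/n$, the projection of $\vec D$ on the plane of $\vec x$ and $\vec v$ has norm at most $n^{-1/2}$. Given such a projection, the event $nP_J-1\le\|\vec J\|^2\le nP_J$ asks a $\tau\chi^2_{n-1}$ variable to lie in a unit interval within $O(\log n)$ of its mean. This has probability of order $n^{-1/2}$. Together the two events imply~\eqref{eq:gram}.~\IEEEQEDopen

For each $\vec v\in\mathcal B$, Claim~\ref{cl:dens} applies to $\nu(\vec v/\|\vec v\|)$ messages, where $\nu$ is formed from the normalized codewords. At most $L$ of these messages are listed. Integrating over $\mathcal B$ and dividing by $M$ gives~\eqref{eq:si}. The bound is uniform, so it survives averaging over the state and the seeds.
\end{proof}

When $R<R^*$, the mean of $\nu$ is exponentially small, and the mean alone says nothing about~\eqref{eq:si}. The next lemma shows that, for a range of such rates, no code has much less overlap than a random code. In it, $\lesssim$ and $\approx$ hide powers of the dimension $k$.

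\begin{lemma}\label{lem:overlap}
Fix $0<r<1$ and $0<\delta<\Delta(\min\{r,1/10\})$. There is a constant $b$ with the following property. Let $\vec x_1,\dots,\vec x_M\in\mathbb R^k$ be unit vectors, not necessarily distinct, with $M(1-r)^{k/2}\approx e^{-k\delta}$. Let $\nu(\vec y)$ count the indices $i$ with $|\ip{\vec x_i}{\vec y}-\sqrt r|\le b/k$. Then, for $\vec y$ uniform on the unit sphere,
\[
\E(\nu(\vec y)-1)^+\gtrsim e^{-2k\delta},
\]
uniformly in the choice of the vectors.
\end{lemma}
\begin{proof}
Let $\mu$ be the uniform law on the sphere. The projection $\vec z$ of $\vec y$ on a subspace of dimension $d\in\{1,2\}$ has density $\approx(1-\|\vec z\|^2)^{(k-d-2)/2}$. In particular, for a unit vector $\vec e$ and $t\ge0$ bounded away from $1$, the cap $\{\ip{\vec e}{\vec y}\ge t\}$ has measure $\lesssim(1-t^2)^{k/2}$.

We first prove the lemma, with $b=1$, in the special case
\begin{equation}\label{eq:special}
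r\le1/10,\qquad r/5<\delta<\Delta(r).
\end{equation}
Let $\mathcal A_i=\{\vec y:\sqrt r\le\ip{\vec x_i}{\vec y}\le\sqrt r+1/k\}$. These sets have a common measure $\omega\approx(1-r)^{k/2}$. Write $t_{ij}=\ip{\vec x_i}{\vec x_j}$. For $i\ne j$, put $p_{ij}=\mu(\mathcal A_i\cap\mathcal A_j)/\omega$ if $t_{ij}\ge0$, and $p_{ij}=0$ otherwise. Uniformly in $t=t_{ij}\in[0,1]$,
\begin{equation}\label{eq:pair}
\mu(\mathcal A_i\cap\mathcal A_j)\approx\Bigl(1-\frac{2r}{1+t}\Bigr)^{k/2}.
\end{equation}
To see this, choose coordinates in which the two inner products are $\sqrt{(1+t)/2}\,y_1\pm\sqrt{(1-t)/2}\,y_2$. The intersection lies in the cap $y_1\ge\sqrt{2r/(1+t)}$. It contains all $\vec y$ with $\sqrt{(1+t)/2}\,y_1-\sqrt r\in[\frac1{3k},\frac2{3k}]$ and $|y_2|\le\frac1{3k}$.

\begin{claim}\label{cl:triple}
For large $k$ and distinct $i,j,l$ with $t_{ij},t_{il}\ge0$,
\[
\mu(\mathcal A_i\cap\mathcal A_j\cap\mathcal A_l)/\omega\le e^{kr/5}\,(p_{ij}p_{il}+p_{ij}p_{jl}+p_{il}p_{jl}).
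\]
\end{claim}
\emph{Proof:} Let $t_1\ge t_2\ge0$ be the two largest of the three inner products. Put
\[
a_1=\frac2{1+t_1},\qquad a_2=\frac2{1+t_2},\qquad a_3=\frac9{3+2t_1+4t_2},\qquad a=a_1+a_2-1\le3 .
\]
Since $\|\vec x_i+\vec x_j+\vec x_l\|^2\le3+2t_1+4t_2$, the triple intersection lies in a cap of measure $\lesssim(1-ra_3)^{k/2}$.

The function $a-a_3$ is convex along each line on which $t_1+2t_2$ is constant. So its maximum over the triangle $0\le t_2\le t_1\le1$ is attained on a side. On the sides $t_1=t_2$, $t_2=0$ and $t_1=1$, it equals respectively
\[
\frac{2t(1-t)}{(1+t)(1+2t)},\qquad\frac{2t^2}{(1+t)(3+2t)},\qquad\frac{1-t}{(1+t)(5+4t)},\qquad 0\le t\le1 .
\]
The first is at most $1/4$ because $10t^2-5t+1>0$. The other two are at most $1/5$. Thus $a_3\ge a-1/4$.

We also have $(1-ra_1)(1-ra_2)-(1-r)(1-ra)=r^2(a_1-1)(a_2-1)\ge0$. Consequently
\[
\frac{(1-ra_3)(1-r)}{(1-ra_1)(1-ra_2)}\le\frac{1-ra+r/4}{1-ra}\le1+\frac r{4(1-3r)}\le e^{r/2.8}.
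\]
Raise this to the power $k/2$ and apply~\eqref{eq:pair}. Since $r/5.6<r/5$, the polynomial factors are absorbed.~\IEEEQEDopen

Let $\epsilon=k^{-c}e^{-k\delta}$, with a constant $c>0$ to be chosen. Let $\mathcal G$ be the set of indices $i$ for which $\mu(\mathcal A_i\cap\bigcup_{j\ne i}\mathcal A_j)\le\epsilon\omega$. For $i\in\mathcal H\subseteq\mathcal G$, put $z_i(\mathcal H)=\sum_{j\in\mathcal H\setminus\{i\}}p_{ij}$.

\begin{claim}\label{cl:upper}
For large $k$, every $i\in\mathcal G$ has $z_i(\mathcal G)\le2\epsilon$.
\end{claim}
\emph{Proof:} Suppose not. Take a minimal $\mathcal H\subseteq\mathcal G$ in which some $i\in\mathcal H$ has $z=z_i(\mathcal H)>2\epsilon$. Each $p_{jl}$ with $j,l\in\mathcal G$ is at most $\epsilon$. For any $j\in\mathcal H$, deleting one other index and using minimality gives $z_j(\mathcal H)\le3\epsilon$.

Apply Bonferroni's inequality to the sets $\mathcal A_i\cap\mathcal A_j$ with $j\in\mathcal H\setminus\{i\}$ and $t_{ij}\ge0$. By Claim~\ref{cl:triple},
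\[
\epsilon\ge z-e^{kr/5}\bigl(z^2/2+3\epsilon z\bigr)\ge z\bigl(1-\tfrac92e^{kr/5}\epsilon\bigr).
\]
As $\delta>r/5$, the right side is at least $z/2>\epsilon$ for large $k$. This is a contradiction.~\IEEEQEDopen

\begin{claim}\label{cl:lower}
If $|\mathcal G|\ge M/2$, then $\max_{i\in\mathcal G}z_i(\mathcal G)\gtrsim e^{-k\delta}$, with implied constant independent of $c$.
\end{claim}
\emph{Proof:} Put $\xi=r^2/(1-r^2)$. Let $q$ be the least odd integer with $q\ge\xi k$, and let $h(t)=t^q+t^{q+1}$. Then $h\le0$ on $[-1,0]$, and $h(t)\le2t^{\xi k}$ on $[0,1]$.

The derivative of $\frac12\log(1-\frac{2r}{1+t})-\xi\log t$ has the sign of $(t-r)(1-2r-rt)$. On $(0,1]$, this function is therefore smallest at $t=r$. Combining this with~\eqref{eq:pair}, we obtain for all $i\ne j$
\begin{equation}\label{eq:ph}
p_{ij}\gtrsim(1+r)^{-k/2}\,r^{-\xi k}\,h(t_{ij})^+ .
\end{equation}

For each integer $d\ge1$, expanding $\||\mathcal G|^{-1}\sum_{i\in\mathcal G}\vec x_i^{\otimes d}-\E\vec y^{\otimes d}\|^2\ge0$ gives Sidelnikov's inequality $\sum_{i,j\in\mathcal G}t_{ij}^d\ge|\mathcal G|^2\E y_1^d$. Using it for $d=q$ and $d=q+1$, and removing the diagonal,
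\[
\frac1{|\mathcal G|}\sum_{i,j\in\mathcal G,\ i\ne j}h(t_{ij})\ge|\mathcal G|\,\E y_1^{q+1}-2 .
\]
Restricting $y_1$ to $[r,r+1/k]$ shows that
\[
|\mathcal G|\,\E y_1^{q+1}\gtrsim Mr^{\xi k}(1-r^2)^{k/2}\approx e^{k(\Delta(r)-\delta)} .
\]
This is exponentially large, so the term $-2$ is negligible. By~\eqref{eq:ph}, the average of $z_i(\mathcal G)$ over $\mathcal G$ is $\gtrsim M(1-r)^{k/2}\approx e^{-k\delta}$.~\IEEEQEDopen

For $c$ large enough, Claims~\ref{cl:upper} and~\ref{cl:lower} force $|\mathcal G|<M/2$. Since $(\nu-1)^+\ge\nu/2$ whenever $\nu\ge2$,
\[
\E(\nu-1)^+\ge\frac12\sum_i\mu\Bigl(\mathcal A_i\cap\bigcup_{j\ne i}\mathcal A_j\Bigr)\ge\frac{M\epsilon\omega}4\gtrsim e^{-2k\delta}.
\]
This settles the special case.

In general, take $r'$ slightly larger than the largest root of $\Delta(\cdot)=\delta$ in $(0,\min\{r,1/10\})$. By~\eqref{eq:Delta} and continuity, we can arrange that $r'<r$ and that $(r',\delta)$ satisfies~\eqref{eq:special}. Define $\theta\in(0,1)$ by $1-r=(1-\theta)(1-r')$. Let $\vec e$ be a uniform unit vector, and let $\vec w$ be a uniform unit vector orthogonal to $\vec e$. Then
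\[
\vec y=\bigl(\sqrt\theta\,\vec e+\sqrt{(1-\theta)r'}\,\vec w\bigr)/\sqrt r
\]
is a uniform unit vector.

Let $\mathcal I$ be the set of indices with $|\ip{\vec x_i}{\vec e}-\sqrt\theta|\le1/k$. For $i\in\mathcal I$, let $\bar{\vec x}_i$ be the normalized projection of $\vec x_i$ on $\vec e^\perp$. If $\ip{\bar{\vec x}_i}{\vec w}$ is within $1/(k-1)$ of $\sqrt{r'}$, then
\[
\ip{\vec x_i}{\vec y}=\frac{\theta+(1-\theta)r'}{\sqrt r}+O(1/k)=\sqrt r+O(1/k).
\]
So $\nu(\vec y)$ counts $i$, for a suitable constant $b$.

Put $M_0=\lfloor\E|\mathcal I|/2\rfloor\approx M(1-\theta)^{k/2}$. This number is exponentially large, and $M_0(1-r')^{k/2}\approx e^{-k\delta}$. Given $\vec e$, take $\lfloor|\mathcal I|/M_0\rfloor$ disjoint groups of $M_0$ indices from $\mathcal I$. Apply the special case to each group, in the space $\vec e^\perp$. Since $\nu\mapsto(\nu-1)^+$ is superadditive,
\[
\E(\nu(\vec y)-1)^+\gtrsim\bigl(\E|\mathcal I|/M_0-1\bigr)e^{-2k\delta}\ge e^{-2k\delta}.\qedhere
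\]
\end{proof}

\subsection{The Costa Game}
We now fix the DPC strategy and let the jammer be arbitrary. The first step limits how well the jammer can point against the codeword.

\begin{lemma}\label{lem:align}
Let $\vec X$ be uniform on the ball of radius $\sqrt{nP_U}$, and let $\vec X-\vec O-\vec J$ be a Markov chain. Put $K=\max\{\kappa_0,\cos(\vec X,-\vec J)\}$, where the cosine is $0$ if $\vec J=\vec 0$. Then $\E e^{n\lambda K}\lesssim e^{n\Gamma(\lambda)}$ for each fixed $\lambda\ge0$.
\end{lemma}
\begin{proof}
For $\gamma=\infty$ we have $K=1$, and there is nothing to prove. Let $\gamma<\infty$. Given $\|\vec X\|$ and $\vec O$, the direction of $\vec X$ has density proportional to $\exp(\sqrt\gamma\ip{\vec X}{\vec O})$. Among caps of a given size, the one centred on the direction of $\vec O$ thus has the largest probability. So replacing $-\vec J$ by $\vec O$ makes $K$ stochastically larger.

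Write $\cos(\vec X,\vec O)=a/\sqrt{a^2+b^2}$, where $\sqrt n\,a$ is the component of $\vec O$ along $\vec X$ and $\sqrt n\,b$ is the norm of the remainder. For fixed noise, this cosine is nondecreasing in $\|\vec X\|$. We may therefore take $\|\vec X\|^2=nP_U$. Then $a\sim\mathcal N(A,1/n)$ and $nb^2\sim\chi^2_{n-1}$ are independent. By Stirling's formula, the density of $(a,b)$ is
\[
\lesssim e^{-(n-2)H(a,b)}\,e^{-(a-A)^2-b^2}.
\]
The definition of $\Gamma$, together with $H\ge0$ and~\eqref{eq:Gamma}, gives $\lambda K-H(a,b)\le\Gamma(\lambda)$. Integrating $e^{n\lambda K}\le e^{2\lambda}e^{(n-2)\lambda K}$ against this density proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dpc}
Fix $R>0$ and a triple with $\rho\le L$. For every message, every state vector and every jamming strategy, the DPC strategy with parameter $\beta$ has error probability $\lesssim e^{-n(G-\rho R)}$.
\end{lemma}
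\begin{proof}
The encoder finds no point with probability $e^{-n^2}$, which is negligible. Condition on its finding one. Then $\vec X$ is uniform on the ball, and
\[
\alpha\vec Y-\vec U=\alpha\vec W,\qquad\text{where }\vec W=\vec J-\beta\vec X+\vec Z .
\]
The processes of the other messages are independent of $(\vec X,\vec J,\vec Z)$. An error requires at least $L$ of their points to lie within distance $\alpha\|\vec W\|$ of $\alpha\vec Y$. Given $(\vec X,\vec J,\vec Z)$, the number of such points is Poisson with mean
\[
\bar\nu=(M-1)n^2\Bigl(\frac{\alpha^2\|\vec W\|^2}{nP_U}\Bigr)^{n/2}\le n^2e^{n(R-R^*)}\Bigl(\frac{\|\vec W\|^2}{nT}\Bigr)^{n/2}.
\]
The conditional error probability is at most $\min\{1,\bar\nu^L\}\le\bar\nu^\rho$. Now
\begin{align*}
e^{n\rho(R^*-R)+n\rho/2}\,\E\bar\nu^\rho
&\overset{(a)}{\lesssim}\E\exp\frac{\zeta\|\vec W\|^2}{2(1+\zeta)\sigma^2}\\
&\overset{(b)}{=}(1+\zeta)^{n/2}\,\E\exp\frac{\zeta\|\vec J-\beta\vec X\|^2}{2\sigma^2}\\
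&\overset{(c)}{\le}(1+\zeta)^{n/2}\exp\Bigl(\frac{n\zeta(\beta^2P_U+P_J)}{2\sigma^2}\Bigr)\E e^{n\lambda K}
\ \overset{(d)}{\lesssim}\ e^{n\psi}.
\end{align*}
Step $(a)$ uses $z\le e^{z-1}$ and the definition of $T$. Step $(b)$ integrates out $\vec Z$. Step $(c)$ uses the power constraints and $K\ge0$, and $(d)$ is Lemma~\ref{lem:align}. Rearranging gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:exist} gives $0<\Rc<C$ and $E(R)>0$. Apply Lemma~\ref{lem:dpc} to a maximizer in~\eqref{eq:E}. The resulting DPC strategy has $P_e\lesssim e^{-nE(R)}$ against every jammer, and this holds for all $R\in(0,C)$.

Every user strategy of the Costa game is available in the SI game. So it remains to find a linear Gaussian jammer that forces $P_e\gtrsim e^{-nE(R)}$ in the SI game.

In case (a), Lemma~\ref{lem:exist} gives an optimal triple with $\rho\le L$ and $R^*=R$. Use the jammer of Lemma~\ref{lem:si}. Here $M(1-r)^{n/2}\ge1$. The window defining $\nu$ contains an interval of length $1/n$ whose points are at most $\sqrt r-B(\log n)/(2n)$. The density of a coordinate of $\vec y$ then gives
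\[
\E\nu\ge n^{B\sqrt r/(2(1-r))-1}
\]
for large $n$. For a large enough $B$, we get $\E(\nu-L)^+\ge\E\nu-L\ge1$. Hence $P_e\gtrsim e^{-nF}$, and $F=G-\rho R\le E(R)$.

In case (b), take an optimal triple with $\rho=1$ and $R^*=\Rc$, and put $\delta=\Rc-R$. Lemma~\ref{lem:si} with $B=1$ and Lemma~\ref{lem:overlap} with $k=n+1$ give
\[
P_e\gtrsim e^{-n(F-\delta)}e^{-2n\delta}=e^{-n(G-R)}\ge e^{-nE(R)} .
\]
The form of the jammer for $\gamma=0$ is part of Lemma~\ref{lem:si}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The formula for the minimax error probability follows from Theorem~\ref{thm:main} and Definition~\ref{def:rel}. The statement on $L$ follows from the bound on $\Rc$ in Lemma~\ref{lem:exist}. If $L=1$ and $C\le1/20$, then $r_0=1-e^{-2\Rc}\le2C$. The uncovered interval then has length
\[
\Rc-\Delta(r_0)=-\frac12\log(1-r_0^2)+\frac{r_0^2}{1-r_0^2}\log\frac1{r_0}=O\bigl(C^2\log(1/C)\bigr).
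\]

All rates below $C$ are achievable by Lemmas~\ref{lem:exist} and~\ref{lem:dpc}. The converse is the usual correlated jamming argument~\cite{medard,sarwate}. Since $C>0$, the supremum in~\eqref{eq:C} is attained. As in Lemma~\ref{lem:test}, a maximizing $\beta$ satisfies~\eqref{eq:stat} with $\zeta=0$, some $\kappa\in[0,\kappa_0]$, and $T$ equal to the denominator in~\eqref{eq:C}. Use the jammer of case (II) with this $\kappa$, or pure noise if $\kappa_0=0$. Before truncation, it creates an AWGN channel of capacity $C$. Scaling its signal by a factor just below $1$ makes the probability of truncation vanish, and changes this capacity arbitrarily little. So no rate above $C$ is achievable, even in the SI game.
\end{proof}

\section{Conclusion}\label{sec:concl}
We studied the jammed dirty paper channel under shared randomness, with the error probability as the payoff. The equilibrium of~\cite{bdp14} persists in this finer game, once the DPC scaling is adapted to the rate and the Gaussian jammer is truncated. It also extends to arbitrary states and, with a linear term added to the jamming signal, to jammers that listen. At the rates covered by Theorem~\ref{thm:main}, knowledge of the state is worth at most a polynomial factor to the decoder or to the jammer. We have not determined the exact polynomial factor, nor the reliability under unique decoding for $R\le\Rc-\Delta(r_0)$, where we show only that $E(R)$ is achievable.

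\end{document}
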